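# The Refresh Complexity of Dual-Guided Learning: Tight Bounds for Matching with Separately Trained Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual-guided learning (Rodriguez-Diaz, Bansak and Paulson, 2025) trains a predictor for a constrained selection problem by freezing dual prices, fitting a loss that splits over pick-one groups, and occasionally refreshing the prices. We ask how few refreshes can suffice. In our model each group is scored by its own head, and heads interact only at refreshes, through finite-precision predictions. Sample size and precision are polylogarithmic in the size of the model class. The losses, pricing rules, architectures and computation between refreshes are unrestricted.

Suppose that some $[0,1]$-valued predictor in the class makes optimal decisions with dual-adjusted margin $\gamma$, at bounded prices. For matching three individuals to three locations, we prove that $\Omega(\gamma^{-1}\log(1/\varepsilon))$ refreshes are needed in the worst case to reach regret $\varepsilon$, for small $\gamma$ and $\varepsilon$. We give a scheme that attains this order on every fixed pick-one problem. For two individuals and two locations the logarithm disappears: arbitrarily small regret takes exactly $\lceil\lfloor1/\gamma\rfloor/2\rceil-1$ refreshes.

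## 1 Introduction

Decision-focused learning (DFL) judges a predictor by the decisions that an optimizer makes from its output. Standard methods call the optimizer at every gradient step, which is often the main cost of training. Rodriguez-Diaz et al. (2025) reduce this cost for problems in which one choice must be picked from each of several groups. Once the shared constraints are priced, the groups can be scored separately. Their Dual-Guided Loss (DGL) trains against fixed prices and returns to the solver only to refresh them.

The saving depends on how rarely one can refresh. The regret guarantee for DGL does not address this, because it uses prices that are optimal for the current predictor and assumes that training makes the excess loss small. In experiments, even a single initial solve performs well. One might hope that a better loss, or longer training between solves, makes a few refreshes enough in general.

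We show that this fails when groups have separate parameters. A refresh is then the only occasion on which one head learns what the others are doing, so it acts as a round of communication. We construct matching tasks in which each round uncovers only one more layer of the correct predictor. Under the training model and the margin assumption of Section 3, with $T$ training phases separated by $T-1$ refreshes, our contributions are as follows.

- **A lower bound for every scheme.** For $3\times3$ matching and margin $\gamma\le1/8$, the minimax regret is at least $\frac38e^{-23\gamma T}$.
- **A matching upper bound.** For every pick-one problem with $N$ choices, it is at most $Ne^{1-\gamma T/160}$. Between refreshes, the scheme runs weighted least squares.
- **An exact threshold for two locations.** For $2\times2$ matching, it is zero if and only if $T\ge\lfloor1/\gamma\rfloor/2$. Three locations are thus the first square case in which no fixed number of refreshes suffices.

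## 2 Related Work

**Decision-Focused Learning.** SPO+ (Elmachtoub and Grigas, 2022) and differentiable relaxations (Wilder et al., 2019) keep the solver in the training loop. DGL freezes multipliers, as does the Lagrangian decomposition of Eilles-Chan Way et al. (2026). Interleaving dual updates with parameter updates appears earlier in structured prediction (Meshi et al., 2010). We know of no earlier lower bound on the number of dual refreshes.

**Rounds in Distributed Learning.** Arjevani and Shamir (2015) prove round lower bounds for distributed convex optimization, and Chen et al. (2016) do so for split features. Their multi-round bounds concern a given objective and restricted families of updates. Collina et al. (2025) and Shi et al. (2026) study parties that exchange predictions. Lower bounds for networked aggregation (Kearns et al., 2026; Bateni et al., 2026; Pal, 2026) prescribe how each agent fits its model. Our bounds concern test decisions, and they allow arbitrary messages and arbitrary output heads.

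**Techniques.** Hiding a predictor behind pointers follows pointer chasing (Nisan and Wigderson, 1993) and hidden-coordinate arguments (Shamir, 2014). Kane et al. (2019) use pointer chasing for classification with split examples. Stretching a tree-like graph to multiply a logarithmic bound by an inverse accuracy is an idea from local graph algorithms (Chang and Li, 2023).

Our general upper bound uses the regularizer of Sherman (2017), with one alternation per step in the spirit of Jambulapati and Tian (2023). We include a direct analysis but claim no new optimization rate. A $1/\gamma$ dependence also occurs in parallel margin learning (Long and Servedio, 2011). Our two-location scheme adapts the peeling used for decision lists by Balcan et al. (2012). The main new ingredients are the hard tasks and the proof that no scheme can shortcut them.

## 3 Problem Description

### 3.1 Downstream Problems Considered

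The $N$ choices are partitioned into $m$ groups. The downstream problem, assumed feasible, is

$$
\max_{x\in\{0,1\}^N} y^\top x
\quad\text{s.t.}\quad Ax\le b,\qquad \sum_{i\in g}x_i=1\ \text{ for every group } g. \tag{1}
$$

Let $x(y)$ be its solution under a fixed tie-breaking rule. Outcomes lie in $[0,1]^N$. The regret of a prediction $\hat y$ is $y^\top x(y)-y^\top x(\hat y)$. It is at most $\mathrm{Ham}(x(y),x(\hat y))$, the number of groups in which the two decisions differ.

In a *matching problem*, groups are individuals, choices are locations, and $Ax\le b$ lists the capacities. In $m\times m$ matching there are $m$ locations of capacity one.

### 3.2 Learning Task

Group $g$ has features $w_g$ and a known class $\mathcal H_g$ of at most $d$ maps from those features to $[0,1]^g$. A *task* consists of these classes and an unknown distribution of $(w,y)$.

Call $\lambda\ge0$ *admissible* for $y$ if $\lambda^\top(b-Ax(y))=0$ and $\|A^\top\lambda\|_\infty\le1$. We make one assumption.

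> **A1. Margin $\gamma$.** There are $f_g^*\in\mathcal H_g$ such that, almost surely, some admissible $\lambda$ gives scores $h=f^*(w)-A^\top\lambda$ with $h_j-h_i\ge\gamma$ whenever $x(y)$ picks $j$ and $i\ne j$ is in the same group.

The predictor $f^*$ has zero regret, although it need not predict $y$ accurately.

Rodriguez-Diaz et al. assume a margin at every dual optimum along training. We ask for it at one predictor and one dual optimum. Their stronger form cannot hold in $2\times2$ matching, where the optimal price differences fill an interval whose endpoints create ties.

### 3.3 Refresh Schemes

A *$T$-phase scheme* receives $K$ independent training instances and has one trainer per group.

1. In each phase, trainer $g$ sees its own training features, all training outcomes, and all earlier reports. It produces any head $w_g\mapsto[0,1]^g$, which need not belong to $\mathcal H_g$.
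2. Each of the first $T-1$ phases ends with a *refresh*. Every head reports its training predictions, rounded to multiples of $2^{-\beta}$.
3. The final heads, rounded in the same way, supply the predictions for a new instance.

Trainers may share random coins and have unlimited computation. In particular, they can compute any prices from the outcomes and the reports.

At fixed prices, DGL is a sum over groups. So are its dual-adjusted form and its squared-error term. When groups have disjoint parameters, gradient descent therefore updates each head separately. A single linear model in which groups use disjoint feature blocks is one example. For such models, finite-precision DGL with $r$ refreshes is a scheme with $T=r+1$, including its supervised warm start. No-update DGL has $T=1$. A feasibility check, as used by auto-update DGL, combines predictions across groups and counts as a refresh here.

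For a fixed problem (1), the **minimax regret** $R_T(\gamma)$ is the infimum of all $\varepsilon$ with the following property. There are $K(d)$ and $\beta(d)$, bounded by polynomials in $\log d$, such that for all $d\ge2$ and all classes of size at most $d$, some $T$-phase scheme has expected regret at most $\varepsilon$ on every distribution satisfying A1. The polynomials may depend on the problem and on $T,\gamma,\varepsilon$.

Some limit on the reports is necessary, since otherwise a trainer could encode all its data in one of them. Lemma 3 gives a lower bound for arbitrary $K$ and $\beta$.

## 4 Method

We state the guarantees and then describe the two main constructions. Proofs are in the Appendix.

### 4.1 Regret Guarantees

**Theorem 1.** *For $3\times3$ matching, $0<\gamma\le1/8$ and $T\ge1$,*
$$R_T(\gamma)\ge\tfrac38\,e^{-23\gamma T}.$$

**Theorem 2.** *For every problem of the form (1), $\gamma>0$ and $T\ge1$,*
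$$R_T(\gamma)\le N\,e^{1-\gamma T/160}.$$

**Theorem 3.** *Let $0<\gamma\le1$, $n=\lfloor1/\gamma\rfloor$ and $T\ge 1$.*

*(a) For $2\times2$ matching, $R_T(\gamma)\ge1-2T/n$.*

*(b) For matching $m$ individuals to two locations whose positive integer capacities sum to $m$, $R_T(\gamma)=0$ whenever $T\ge n/2$.*

On the tasks used for part (a), a coin flip has regret 1. With $o(1/\gamma)$ phases, no scheme is appreciably better than guessing in the worst case.

### 4.2 Hard Matching Tasks

Fix $m\in\{2,3\}$. A **template** is a finite bipartite multigraph in which some edges *dangle*, meaning that they have only one endpoint. It must have two properties.

- The edges are colored $1,\dots,m$, and every node meets exactly one edge of each color.
- The edges carry a flow with net outflow $m\gamma$ at every node. Flow may leave through dangling edges. Its magnitude on each edge is at most $1$ if $m=2$, and at most $\frac12-\gamma$ if $m=3$.

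Let $\mathrm{dep}(v)$ be the distance from node $v$ to the nearest node with a dangling edge. Call $v$ *deep* if $\mathrm{dep}(v)\ge T$. Let $\mu$ be the fraction of deep nodes, and assume $\mu>0$.

**Outcomes.** Give the two sides of the bipartition signs $\sigma=\pm1$. Add a second copy of the template with the signs reversed. An instance is a uniformly random node $v$ of the two copies.

Let $x^+$ match each $g$ to location $g$, and let $x^-$ match each $g$ to $g+1$ modulo $m$. The outcome is $y=x^{\sigma(v)}$. The regret of a decision $x$ is then exactly $\mathrm{Ham}(x,x^{\sigma(v)})$.

The hidden state of individual $g$ is the edge $e_g$ of color $g$ at $v$. Define
$$\phi(e)=\sigma(v)\cdot(\text{flow out of }v\text{ along }e).$$
Both endpoints of an edge give the same value, and
$$\textstyle\sum_g\phi(e_g)=m\gamma\,\sigma(v). \tag{2}$$

**Codes.** Put $L=T+1$. A dangling edge has level 1. An edge with endpoints $v,v'$ has level
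$$\mathrm{lev}(e)=\min\{L,\ 2+\min(\mathrm{dep}(v),\mathrm{dep}(v'))\}.$$
Before truncation at $L$, every edge at $v$ has level $\mathrm{dep}(v)+1$ or $\mathrm{dep}(v)+2$. Hence levels at a node differ by at most one, and all edges at a deep node have level $L$.

Consider the symbol that equals $e_g$ if $\mathrm{lev}(e_g)=s$ and equals $*$ otherwise. Let $\nu_{g,s}$ be its law conditional on $\mathrm{lev}(e_g)\ge s$. Encode $e_g$ as $X_g=(X_{g,1},\dots,X_{g,L})$, where

$$
X_{g,s}=\begin{cases}*&s<\mathrm{lev}(e_g),\\ e_g&s=\mathrm{lev}(e_g),\\ \text{an independent draw from }\nu_{g,s}&s>\mathrm{lev}(e_g).\end{cases}
$$

**Features.** Fix an integer $q\ge2$. A task is indexed by unknown pointers $\pi_{g,s}\in\mathbb Z_q$, which are the same in all instances. The feature $w_g$ is an $L\times q$ array. We *plant* $X_{g,s}$ at position $(s,\pi_{g,s})$ and fill the rest of row $s$ with independent draws from $\nu_{g,s}$. The last row never contains $*$.

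**Classes.** The class $\mathcal H_g$ contains one decision list for each of the $d=q^L$ pointer sequences. The list reads the indicated entry of each row until it finds an edge $e$. It then predicts

- $1-\max(-\phi(e),0)$ for location $g$;
- $1-\max(\phi(e),0)$ for location $g+1$;
- $0$ for the remaining location, if there is one.

Informally, only dangling edges are individually informative about the outcome, so the first phase can locate only the first pointer. Each refresh lets the trainers locate one more. With two colors a connected template is a path, and its flow exceeds the bound after about $1/\gamma$ nodes. With three colors the flow can split, so the template can be arbitrarily deep.

### 4.3 Learning with Few Refreshes

Collect the training predictions $\hat y^{(k)}$ and the price adjustments $A^\top\lambda^{(k)}$ in one vector $u$. Let $\mathcal U$ be the set of these vectors when each head ranges over $\operatorname{conv}\mathcal H_g$ and each $\lambda^{(k)}$ is admissible. It is compact and convex, and its coordinates lie in $[-1,1]$.

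The matrix $B$ has one row for each instance $k$ and each choice $i$ rejected by $x(y^{(k)})$. If $j$ is the choice picked in that group, then
$$(Bu)_{k,i}=\tfrac14\big(h^{(k)}_j-h^{(k)}_i\big),\qquad h^{(k)}=\hat y^{(k)}-A^\top\lambda^{(k)}.$$
We may assume that $B$ has a row, since otherwise the decision is forced. Each row has $\ell_1$ norm one, and A1 gives $u^*\in\mathcal U$ with $Bu^*\ge\gamma/4$. Below, absolute values, squares and exponentials act entrywise.

> **Algorithm 1. Reweighted regression with price refreshes**
>
> 1. Let $p_0$ be uniform on the rows of $B$.
> 2. For $t=1,\dots,T$:
>    - Choose $v_t\in\mathcal U$ maximizing $Q_t(v)=\big\langle p_{t-1}+\sum_{s=1}^{t-1}p_s,\,Bv\big\rangle-\big\langle p_{t-1},|B|v^2\big\rangle$.
>    - Obtain $u_t$ by rounding the predictions in $v_t$.
>    - Set $p_t\propto\exp\big(-\frac1{20}\big(\sum_{s\le t}Bu_s+|B|u_t^2\big)\big)$.
> 3. Deploy the average of the $T$ fitted heads of each group.

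The objective $Q_t$ is a sum over coordinates. Maximizing it takes one weighted least-squares fit per head and one convex quadratic program in the prices per instance. Its coefficients depend only on the outcomes and earlier reports, so this is a $T$-phase scheme.

## 5 Refresh Complexity Analysis

**Three locations.** For $3\times3$ matching and $\gamma,\varepsilon\le1/8$, the least $T$ with $R_T(\gamma)\le\varepsilon$ satisfies
$$\frac1{23\gamma}\ln\frac3{8\varepsilon}\ \le\ T\ \le\ \Big\lceil\frac{160}\gamma\ln\frac{9e}\varepsilon\Big\rceil .$$

**Two locations.** For $2\times2$ matching and $\gamma\le1$, the least number of refreshes that permits arbitrarily small regret is exactly $\lceil\lfloor1/\gamma\rfloor/2\rceil-1$. Training with no refresh suffices if and only if $\gamma>1/3$.

**Temperature.** The DGL guarantee is an excess loss plus $O(e^{-\gamma/\tau})$, where $\tau$ is the softmax temperature. In the setting of Theorem 1, making the whole regret $O(e^{-\gamma/\tau})$ requires $T\ge1/(23\tau)-O(1/\gamma)$. By Theorem 2, $T=\lceil160/\tau\rceil$ suffices. In this sense, $T$ phases support a temperature of order $1/T$.

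**Coupled losses.** The hard tasks are statistically easy. Jointly minimizing the structured hinge loss $\psi$ of Appendix B gives zero training loss, and hence regret $O(\gamma^{-1}\sqrt{\log d/K})$ before rounding. For $3\times3$ matching, $\psi$ is a maximum of six affine functions determined by the outcome. The lower bound therefore measures the cost of separating the groups.

## 6 Discussion

For separately trained heads, the worst-case number of refreshes is governed by the margin and by how many groups a decision couples. Better losses and longer training cannot reduce it below our bounds.

The results have several limits. The lower bounds use high-dimensional features that are correlated across individuals, so they do not conflict with the good performance of DGL on its benchmarks. They do not cover hidden layers shared across groups, which can pass information between refreshes. They count rounds of coordination rather than solver time. The upper bounds are attained by our schemes, and we do not claim them for DGL itself. The two-location scheme uses a sample size exponential in $1/\gamma$, whereas Algorithm 1 uses a polynomial one. The best constant in the exponent of Theorems 1 and 2 remains open.

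---

# Supplementary Materials

## A Proof of Theorem 1

The three lemmas below apply to any template with $\mu>0$.

**Lemma 1.** *Every task of Section 4.2 satisfies A1.*

*Proof.* The list with the true pointers recovers $e_g$. By (2), there are prices with
$$\lambda_g-\lambda_{g+1}=\phi(e_g)-\gamma\sigma\quad\text{for all }g,\qquad \min_g\lambda_g=0.$$
All capacities are tight, so complementarity holds. For individual $g$, the adjusted score of location $g$ minus that of location $g+1$ equals $\gamma\sigma$, as required.

If $m=2$, then $|\lambda_1-\lambda_2|=|\phi(e_1)-\phi(e_2)|/2\le1$, so the prices are admissible.

If $m=3$, then $|\phi|\le\frac12-\gamma$, so any two prices differ by at most $\frac12$ and are again admissible. The correct location has prediction at least $\frac12+\gamma$, while the remaining location has prediction 0. Its margin over that location is therefore also at least $\gamma$. ∎

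**Lemma 2.** *For each $g$ and $1\le t\le T$, the suffix $X_{g,>t}$ has law $\bigotimes_{s>t}\nu_{g,s}$ and is independent of*
$$\big(\sigma,\ X_{g,\le t},\ (X_{g',\le t-1})_{g'\ne g}\big).$$

*Proof.* First, $X_{g,s}$ has law $\nu_{g,s}$ given $X_{g,<s}$. If an earlier symbol is an edge, then $X_{g,s}$ is a fresh draw. Otherwise we are conditioning on $\mathrm{lev}(e_g)\ge s$, which defines $\nu_{g,s}$. Thus $X_g$ has the product law.

The prefix $X_{g,\le t}$ determines whether $\mathrm{lev}(e_g)\le t$. If so, the suffix consists of fresh draws and the claim holds.

Otherwise $e_g$ does not dangle. Given $e_g$, the node is equally likely to be either endpoint, so $\sigma$ is uniform. At either endpoint the other edges have level at least $t$, so every $X_{g',\le t-1}$ consists of stars. On this event, the displayed variables are thus independent of $e_g$ and of its fresh draws. The suffix keeps its product law. ∎

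**Lemma 3.** *For all $K,\beta,q$, every $T$-phase scheme has expected regret at least*
$$\frac{m\mu}2-m^2T(T+1)\sqrt{\frac{TKN(\beta+1)}q}$$
*on one of the tasks of Section 4.2.*

*Proof.* Draw all pointers independently and uniformly. It suffices to bound the average regret, and for that we may fix the coins of the scheme.

Treat the test instance as instance $K+1$. Trainer $g$ holds its $K+1$ arrays and the training outcomes. Its message in round $t<T$ is its report, and its message in round $T$ is its test prediction. The transcript $M$ takes at most $2^S$ values, where $S=TKN(\beta+1)$. Put $\delta=\sqrt{S/q}$.

Let $Z$ consist of the pointers and of the nodes and codes of all instances. Regret is a function of $(Z,M)$ with values in $[0,m]$.

For depths $s_1,\dots,s_m\in\{0,\dots,L\}$, define a *hybrid* experiment. Draw $Z$ as usual, but plant only the first $s_g$ rows in the arrays of trainer $g$. Fill each later row $s$ entirely with fresh draws from $\nu_{g,s}$. Then run the scheme. The real experiment has all depths equal to $L$.

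**Step 1. The hybrid with all depths $T$ has regret at least $m\mu/2$.** At a deep test node, every planted symbol is $*$. The scheme's input is therefore independent of which deep node was drawn. Because of the second copy of the template, the sign of a random deep node is uniform. The decisions $x^+$ and $x^-$ differ in every group, so
$$\mathrm{Ham}(x,x^+)+\mathrm{Ham}(x,x^-)\ge m$$
for every decision $x$. This proves the claim.

**Step 2. One trainer cannot get ahead of the others.** Fix $g$ and $1\le t\le T$. Let $P^s$ be the law of $(Z,M)$ when $g$ has depth $s$ and all other trainers have depth $t-1$. We claim that
$$\mathrm{TV}(P^s,P^t)\le\delta\qquad(t<s\le L). \tag{3}$$

Let $C$ consist of the signs of all instances, together with the pointers and code symbols of the rows planted in $P^t$. Let $Y$ consist of the pointers $\bar\pi=(\pi_{g,r})_{t<r\le s}$ and the code symbols of $g$ in these rows, over all instances.

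Under $P^s$, Lemma 2 shows that, given $C$ and $\bar\pi$, the entries of $g$ in rows $r>t$ are independent with laws $\nu_{g,r}$. They are also independent of all other array entries. Two facts follow. The vector $\bar\pi$ is independent of $C$ and the arrays jointly. Also, the arrays have the same law given $C$ in both hybrids.

The law of $M$ given $Z$ depends only on $(C,Y)$ under $P^s$, and only on $C$ under $P^t$. By the second fact, the latter law is the law of $M$ given $C$ under $P^s$. Pinsker's and Jensen's inequalities give
$$\mathrm{TV}(P^s,P^t)\le\sqrt{\tfrac12 I(M;Y\mid C)},$$
with information computed under $P^s$.

For a pointer vector $a\in\mathbb Z_q^{s-t}$, let $W[a]$ collect the entries that it indicates in all arrays of $g$. By the first fact,
$$I(M;Y\mid C)=\mathbb E_a\,I(M;W[a]\mid C)$$
for uniform $a$. The $q$ collections $W[a+j\mathbf 1]$, $j\in\mathbb Z_q$, use disjoint entries and are independent given $C$. Their conditional informations with $M$ therefore sum to at most $H(M)\le S\ln2$. Averaging over $a$ gives $I(M;Y\mid C)\le S\ln2/q$, which proves (3).

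**Step 3. Pass to single messages.** Given $Z$, the arrays of different trainers are independent in every hybrid. Specifying the earlier messages imposes a separate condition on each trainer's arrays. Hence the law of every hybrid factors as
$$\Pr(Z)\prod_{t=1}^T\prod_g\kappa^{s_g}_{g,t}(M_{g,t}\mid Z,M_{<t}),$$
where the kernel of $g$ depends on no depth other than its own. On conditions of probability zero, define the kernels arbitrarily.

For any two joint laws $P(a)\kappa(c\mid a)$ and $P'(a)\kappa'(c\mid a)$, the triangle inequality gives
$$\mathbb E_{P'}\mathrm{TV}(\kappa,\kappa')\le\mathrm{TV}(P,P')+\mathrm{TV}(P\kappa,P'\kappa')\le2\,\mathrm{TV}(P\kappa,P'\kappa').$$
Thus (3) implies
$$\mathbb E_{P^t}\,\mathrm{TV}(\kappa^s_{g,t},\kappa^t_{g,t})\le2\delta\qquad(t<s\le L). \tag{4}$$

**Step 4. Construct a measure below all the hybrids.** Let $\rho_0$ be the law of $Z$, and set
$$\rho_t(Z,M_{\le t})=\rho_{t-1}(Z,M_{<t})\prod_g\ \min_{t\le s\le L}\kappa^s_{g,t}(M_{g,t}\mid Z,M_{<t}).$$
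Every hybrid with all depths at least $t$ dominates $\rho_t$ on $(Z,M_{\le t})$. In particular, for each $g$, the hybrid $P^t$ in (4) dominates $\rho_{t-1}$.

At a given history, the fraction of mass lost in round $t$ is at most
$$\sum_g\sum_{s>t}\mathrm{TV}(\kappa^s_{g,t},\kappa^t_{g,t}).$$
Integrating against $\rho_{t-1}$ and using (4), round $t$ loses at most $2m(L-t)\delta$. So $\rho_T$ has mass at least $1-mT(T+1)\delta$.

Both the real experiment and the hybrid of Step 1 dominate $\rho_T$. Their expected regrets therefore differ by at most $m^2T(T+1)\delta$. ∎

Since $d=q^{T+1}$, any $K$ and $\beta$ that are polylogarithmic in $d$ satisfy $K(\beta+1)/q\to0$ as $q\to\infty$. The classes do not depend on the true pointers. Lemmas 1 and 3 thus give, for every template,
$$R_T(\gamma)\ge m\mu/2. \tag{5}$$

**Proof of Theorem 1.** Let $r$ be the largest odd positive integer with $(6r-2)\gamma\le\frac12$. It exists because $\gamma\le1/8$. By maximality,
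$$16r\gamma\ge(6r+10)\gamma>\tfrac12,$$
so $1/r<32\gamma$. Put $\ell=1+\lceil T/r\rceil$.

**Step 1. The graph.** Take a tree whose root has three children, whose other internal nodes have two, and whose leaves are all at distance $\ell$ from the root. Attach two dangling edges to every leaf, and color all edges properly with three colors.

Replace each non-dangling edge, of color $c$ say, by a chain of $r$ links. The odd links are single edges of color $c$. The even links are pairs of parallel edges in the other two colors. Every node now meets each color once. The graph is bipartite, since it is a tree with some edges doubled.

**Step 2. The flow.** Each node adds $3\gamma$ to the flow it receives and divides the total equally among its edges leading away from the root.

The flow entering any chain is at most $3r\gamma$. At the root it is $\gamma$. If it is at most $3r\gamma$ in one chain, the next $r$ nodes add $3r\gamma$, and the last of them halves the total.

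No edge therefore carries more than
$$3r\gamma+3(r-1)\gamma\le\tfrac12-\gamma.$$
So the graph is a template.

**Step 3. Deep nodes.** There are $1+3r(2^\ell-1)\le(1+3r)2^\ell$ nodes. The $1+3r$ nodes within distance $r$ of the root are at distance at least $(\ell-1)r\ge T$ from all leaves. Hence
$$\mu\ge2^{-\ell}\ge\tfrac14\,2^{-32\gamma T}\ge\tfrac14e^{-23\gamma T}.$$
Apply (5) with $m=3$. ∎

## B Proof of Theorem 2

We first bound the training margins. Let $\bar v=\frac1T\sum_tv_t\in\mathcal U$.

**Lemma 4.** *If $2^{-\beta}\le T^{-2}$, then*
$$\big\langle p_0,\exp(-TB\bar v/20)\big\rangle\le e^{1-\gamma T/80}.$$

*Proof.* Write
$$z_t=|B|u_t^2,\qquad z_0=0,\qquad \Delta_t=p_t-p_{t-1},\qquad D_t=\mathrm{KL}(p_t\|p_{t-1}).$$
The entries of $z_t$ lie in $[0,1]$, and those of $Bu_t$ lie in $[-1,1]$.

**Step 1. The weights.** Define
$$J_t=-20\ln\Big\langle p_0,\exp\Big(-\tfrac1{20}\Big(\sum_{s\le t}Bu_s+z_t\Big)\Big)\Big\rangle .$$
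Then $J_0=0$. Taking the $p_t$-expectation of $\ln(p_t/p_{t-1})$ gives
$$J_t-J_{t-1}=\langle p_t,Bu_t+z_t-z_{t-1}\rangle+20D_t. \tag{6}$$

Each exponent changes by at most $0.1$ per step, so $p_t/p_{t-1}\le e^{0.2}$ entrywise. We also have
$$a\ln\frac ac-a+c=\int_c^a\frac{a-x}{x}\,dx\ge\frac{(a-c)^2}{2\max(a,c)}.$$
Since $2e^{0.4}<3$, summing over rows yields
$$\sum\frac{\Delta_t^2}{p_{t-1}}\le3D_t,\qquad\sum\frac{\Delta_{t+1}^2}{p_{t-1}}\le3D_{t+1}. \tag{7}$$

**Step 2. The fitted vectors.** First-order optimality gives
$$Q_t(v)\le Q_t(v_t)-\langle p_{t-1},|B|(v-v_t)^2\rangle\qquad(v\in\mathcal U).$$
On the cube $[-1,1]^{2KN}$, $Q_t$ is $(T+2)$-Lipschitz in the maximum norm. Rounding changes each entry of $(v_{t+1}-v_t)^2$ by at most $8\cdot2^{-\beta}$. Put $\xi=14/T$, which is at least $(2T+12)2^{-\beta}$. With $\omega=u_{t+1}-u_t$, we get
$$Q_t(u_{t+1})\le Q_t(u_t)-\langle p_{t-1},|B|\omega^2\rangle+\xi .$$
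Adding $Q_{t+1}(u_{t+1})-Q_t(u_{t+1})$ to both sides gives
$$
\begin{aligned}
Q_{t+1}(u_{t+1})-Q_t(u_t)\le{}&\langle p_t+\Delta_t,Bu_{t+1}\rangle-\langle\Delta_t,z_{t+1}\rangle\\
&-\langle p_{t-1},|B|\omega^2\rangle+\xi .
\end{aligned} \tag{8}
$$

**Step 3. A potential.** Let
$$\Phi_t=J_t-Q_t(u_t)-\langle p_{t-1},z_t\rangle-\langle\Delta_t,Bu_t\rangle .$$
By (6), $\Phi_1=\langle p_1,z_1\rangle+20D_1\ge20D_1$. By (6) and (8),
$$
\begin{aligned}
\Phi_{t+1}-\Phi_t\ge{}&20D_{t+1}+\langle p_{t-1},|B|\omega^2\rangle-\langle\Delta_t,B\omega\rangle\\
&+\langle\Delta_t+\Delta_{t+1},z_{t+1}-z_t\rangle-\xi .
\end{aligned}
$$
Since $|z_{t+1}-z_t|\le2|B||\omega|$, the two terms involving $\Delta$ total at least $-\langle a,|B||\omega|\rangle$, where $a=3|\Delta_t|+2|\Delta_{t+1}|$.

Apply $p\omega^2-a|\omega|\ge-a^2/(4p)$ at every entry of $|B|$, and recall that the rows of $|B|$ sum to one. Using $a^2\le5(3\Delta_t^2+2\Delta_{t+1}^2)$ and (7), we obtain
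$$\Phi_{t+1}-\Phi_t\ge20D_{t+1}-\tfrac{45}4D_t-\tfrac{15}2D_{t+1}-\xi .$$
Because $\frac{45}4+\frac{15}2<20$, summation gives $\Phi_T\ge-(T-1)\xi$.

**Step 4. Use the margin.** We have
$$Q_T(u_T)\ge Q_T(u^*)-\xi\ge\gamma T/4-1-\xi,$$
and $\langle\Delta_T,Bu_T\rangle\ge-2$. Hence $J_T\ge\gamma T/4-17$.

Finally, $\sum_tBu_t+z_T\le TB\bar v+2$ entrywise. The quantity in the lemma is therefore at most $e^{(2-J_T)/20}\le e^{1-\gamma T/80}$. ∎

**Proof of Theorem 2.** Run Algorithm 1 with $2^{-\beta}\le T^{-2}$. Define
$$\psi(\hat y,y)=\max_{x\text{ feasible}}\Big[\tfrac\gamma2\,\mathrm{Ham}(x,x(y))-\hat y^\top(x(y)-x)\Big].$$
Taking $x=x(\hat y)$ shows that regret is at most $2\psi/\gamma$. As a function of $\hat y$, $\psi$ is $\sqrt{2m}$-Lipschitz in $\ell_2$ and $2m$-Lipschitz in $\ell_\infty$.

**Step 1. Training loss.** For admissible $\lambda$, feasible $x$ and $h=\hat y-A^\top\lambda$,
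$$\hat y^\top(x(y)-x)=h^\top(x(y)-x)+\lambda^\top(b-Ax)\ge h^\top(x(y)-x).$$
On training instance $k$, the averaged predictor thus satisfies
$$\psi\le\sum_i\big(\gamma/2-4(B\bar v)_{k,i}\big)_+ .$$
Put $\tau=80/T$ and use $a_+\le\tau e^{a/\tau-1}$. There are at most $N$ rows per instance, so Lemma 4 bounds the mean training value of $\psi$ by $N\tau e^{-\gamma/(2\tau)}$.

**Step 2. Generalization.** Maurer (2016) proves that, for functions $\psi_k$ that are $\Lambda$-Lipschitz in $\ell_2$ and independent uniform signs $\epsilon$,
$$\mathbb E\sup_f\sum_k\epsilon_k\psi_k(f(w^{(k)}))\le\sqrt2\,\Lambda\;\mathbb E\sup_f\sum_{k,i}\epsilon_{ki}f_i(w^{(k)}).$$
Take the supremum over $\prod_g\operatorname{conv}\mathcal H_g$. On the right it is a maximum over at most $d^m$ vectors in $[0,1]^{KN}$, so its expectation is at most $\sqrt{2KNm\ln d}$.

By symmetrization, the expected test value of $\psi$ exceeds its expected training value by at most $4m\sqrt{2N\ln d/K}$.

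**Step 3. Combine the bounds.** Let $c=\gamma T/160$. Including the rounding of test predictions, the expected regret is at most
$$\frac{Ne^{-c}}c+\frac{8m}\gamma\sqrt{\frac{2N\ln d}K}+\frac{4m}\gamma2^{-\beta}.$$
The last two terms can be made arbitrarily small with $K=O(\log d)$ and $\beta$ independent of $d$. This proves the theorem for $c\ge1$. For $c<1$, use the trivial bound $m\le N$. ∎

## C Proof of Theorem 3

**Part (a).** We may assume $n>2T$. Take a path with $n$ nodes and a dangling edge at each end. Number its edges $0,\dots,n$ and color them alternately.

Send flow $(2j-n)\gamma$ to the right along edge $j$. Every node has net outflow $2\gamma$, and no flow exceeds $n\gamma\le1$ in magnitude. This is a template with $n-2T$ deep nodes. Apply (5) with $m=2$.

**Part (b).** In an instance, call an individual a *winner* if $x(y)$ assigns it to location 1, and a *loser* otherwise. The *score* of a head is its prediction for location 1 minus its prediction for location 2. The solver returns $x(y)$ whenever every winner has a strictly higher score than every loser.

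Let $u_g^*\in[-1,1]$ be the score of $f_g^*$. Adding two inequalities from A1 gives
$$u_g^*-u_{g'}^*\ge2\gamma\qquad\text{for every winner }g\text{ and loser }g'. \tag{9}$$

**Step 1. The scheme.** Fix $\alpha\in(0,1)$. Put $\eta_0=0$ and $\eta_t=\alpha^{T+1-t}$ for $1\le t\le T$. Trainer $g$ builds nested feature sets
$$\emptyset=U_g^0\subseteq U_g^1\subseteq\dots\subseteq U_g^T.$$
We say that such a set contains an instance if it contains that instance's $w_g$.

A training instance is *blocked* for $g$ in phase $t$ if $g$ is a loser and some winner $g'$ has $w_{g'}\notin U_{g'}^{t-1}$. A set is *eligible* if it has the form $\{u>1-2\gamma t\}$, where $u$ is the score of a member of $\mathcal H_g$, and it contains at most $m\eta_{t-1}K$ blocked instances.

To form $U_g^t$, start from $U_g^{t-1}$. While some eligible set contains more than $\eta_tK$ training instances not yet covered, add it. At most $1/\eta_t$ sets are added.

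In parallel, build sets $V_g^t$ by the same rule, with scores negated and with winners and losers exchanged. After phase $t$, the head predicts
$$2^{-\beta}\big(\#\{s\le t:w_g\in U_g^s\},\ \#\{s\le t:w_g\in V_g^s\}\big),$$
where $2^\beta\ge T$. These reports tell every trainer which instances are blocked in the next phase.

**Step 2. Coverage.** We claim that, for each $g$ and $t$, at most $\eta_tK$ training instances have $u_g^*>1-2\gamma t$ but $w_g\notin U_g^t$.

There are none for $t=0$. For $t\ge1$, suppose that $g$ is a loser with $u_g^*>1-2\gamma t$. By (9), every winner has true score above $1-2\gamma(t-1)$. By induction, at most $m\eta_{t-1}K$ such instances are blocked. The set $\{u_g^*>1-2\gamma t\}$ is therefore eligible, and the stopping rule proves the claim.

**Step 3. Order.** Suppose that an instance lies in $U_g^t$ and is blocked for $g$ in phase $t$. By nesting, it was also blocked in the phase in which it was first covered. For each $g$, the number of instances for which this ever happens is at most
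$$\sum_t\frac{m\eta_{t-1}K}{\eta_t}\le mT\alpha K.$$

Apply both steps to all groups and to both families of sets. Outside a fraction $2m(\alpha+mT\alpha)\le4m^2T\alpha$ of the training instances, the following statements hold, together with their mirror images for $V$.

1. If $u_g^*>1-2\gamma T$, then $w_g\in U_g^T$.
2. If a loser belongs to its set $U^t$, then every winner belongs to its set $U^{t-1}$.

Consider such an instance, a winner $g$ and a loser $g'$. By statement 2, the $U$-count of $g$ is at least that of $g'$, and it is strictly larger if it is positive. Likewise, the $V$-count of $g'$ is at least that of $g$, and it is strictly larger if it is positive.

Since $2T+1\ge n+1>1/\gamma$, we have $2\gamma>2-4\gamma T$. By (9), either $u_g^*>1-2\gamma T$ or $u_{g'}^*<-1+2\gamma T$. Statement 1 and its mirror image then make one of the two comparisons strict. Every winner thus has a higher final score than every loser, and the decision is correct.

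**Step 4. Generalization.** The final predictor belongs to a fixed family of size at most $(d+1)^{2mT\alpha^{-T}}$. Hoeffding's maximal inequality, applied to the indicator of a wrong decision, bounds the expected regret by
$$m\left(4m^2T\alpha+\sqrt{\frac{mT\alpha^{-T}\ln(d+1)}K}\right).$$
Choose $\alpha$ small, and then take $K$ to be a large enough multiple of $\ln(d+1)$. This gives $R_T(\gamma)=0$. ∎
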